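# Stochastic Modified Flows, Gaussian Couplings and the Sharp Strong Order for SGD with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic modified flows reproduce smooth multi-point statistics of stochastic gradient descent to second order in the learning rate $\eta$. We determine how closely the two flows can be coupled, simultaneously for all initial points in a given set and all times in a bounded interval. The coefficients are assumed to be bounded in $C^s$, $s\ge1$, uniformly in the data, and may depend on the distribution of the particles in a Lipschitz way. For the unit cube of $\mathbb R^d$, the worst-case error of the best coupling is $\eta^{\min\{1,\,1/2+s/d\}}$, up to a factor $\ln^4(1/\eta)$. For every compact set of diameter at most $1/\eta$, it is given with the same precision by packing numbers. If $s<d/2$, one fixed loss shows that no small-noise SDE with uniformly regular coefficients has a better exponent. The upper bound rests on a dimension-free Gaussian coupling for sums of independent bounded vectors.

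## 1 Introduction

Stochastic gradient descent (SGD), run from all initializations with a common stream of data, is a random flow on the parameter space. For a small learning rate $\eta$, it deviates from the gradient flow by fluctuations of order $\sqrt\eta$, which are commonly modelled by SDEs [12]. Gess, Kassing and Konarovskyi [9] introduced stochastic modified flows (SMF) to describe the fluctuations of all trajectories jointly, also for infinitely wide networks. They proved a weak error of order $\eta^2$ for test functions with four bounded derivatives.

Such an estimate compares expectations. It leaves open how close a realization of the SMF can be to a realization of the SGD flow. We answer this question for bounded noise, up to logarithms. The answer has three parts: (1) the strong order for the entire flow, (2) its dependence on the initial points and on the width, and (3) a barrier for other limiting dynamics.

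We work in the general setting of [9, Section 3]. Let $(\Theta,\vartheta)$ be a standard Borel probability space and let $\theta_0,\theta_1,\dots$ be i.i.d. with law $\vartheta$. For $\mu$ in the Wasserstein space $(\mathcal P_2(\mathbb R^d),\mathcal W_2)$, consider

$$
\begin{aligned}
Z_{n+1}(x)&=Z_n(x)+\eta V(\Gamma_n,Z_n(x))+\eta G(\Gamma_n,Z_n(x),\theta_n),\\
Z_0(x)&=x,\qquad \Gamma_n=\mu\circ Z_n^{-1},
\end{aligned}\tag{1.1}
$$

where $\int G(\nu,x,\theta)\,\vartheta(d\theta)=0$. The associated SMF is

$$
\begin{aligned}
dX_t(x)&=(V+\eta B)(\Lambda_t,X_t(x))\,dt+\sqrt\eta\int_\Theta G(\Lambda_t,X_t(x),\theta)\,W(d\theta,dt),\\
X_0(x)&=x,\qquad \Lambda_t=\mu\circ X_t^{-1},
\end{aligned}\tag{1.2}
$$

with a cylindrical Wiener process $W$ on $L_2(\Theta,\vartheta)$ and a drift correction $B$. SGD for a loss $\tilde R$ with risk $R=\mathbb E_\vartheta\tilde R$ corresponds to

$$V=-\nabla R,\qquad G=\nabla R-\nabla\tilde R,\qquad B=-\tfrac14\nabla|\nabla R|^2 .$$

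The dependence on the measure covers shallow networks in the mean-field scaling.

Fix $s\ge1$ and $L,T>0$, and put $k=\lceil s\rceil-1$. We write $\|g\|_{C^s}$ for the maximum of the sup norms of the derivatives of $g$ of order at most $k$ and of the $(s-k)$-Hölder constants of those of order $k$. In particular, $C^1$ stands for bounded Lipschitz functions.

**Assumption A.** The coefficients are measurable. For all $\nu$ and $\theta$,

$$\|V(\nu,\cdot)\|_{C^s}\le L,\qquad \|G(\nu,\cdot,\theta)\|_{C^s}\le L,\qquad \|B(\nu,\cdot)\|_{C^1}\le L .$$

For all $x$ and $\theta$, the three coefficients are $L$-Lipschitz in $\nu$ with respect to $\mathcal W_2$.

Unlike [9], we require bounds that are uniform in $\theta$. No regularity in $\theta$ and no nondegeneracy of the noise is needed. The form of $B$ plays no role, and $B=0$ is allowed. By [9, Theorem 2.2], equation (1.2) has a unique strong solution, which is continuous in $(t,x)$.

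A *coupling* is a realization of $(\theta_j)$ and $W$ on one probability space, with no requirement of a common filtration. For a nonempty compact set $S\subset\mathbb R^d$, define

$$
\mathcal E(S,\eta)=\sup\ \inf\ \mathbb E\max_{n\eta\le T}\sup_{x\in S}|Z_n(x)-X_{n\eta}(x)| .
$$

The infimum is over couplings. The supremum is over data spaces, coefficients satisfying Assumption A, and measures $\mu$ supported in $S$. Unless stated otherwise, the positive constants $c,C,\eta_0$ depend only on $d,s,L,T$.

**(1) The strong order for the entire flow:** The gradient flow has strong order $1/2$, and the classical theory of strong approximation [11] suggests order $1$ for the SMF. For the entire flow, this holds only if the smoothness is at least half the dimension.

**Theorem 1.1** (see Theorems 3.4 and 4.2 and Corollary 4.4). *Let $\gamma=\min\{1,\frac12+\frac sd\}$. For $\eta\le\eta_0$,*

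$$c\,\eta^{\gamma}\le\mathcal E([0,1]^d,\eta)\le C\eta^{\gamma}\ln^4(1/\eta).$$

Thus the SMF always improves on the order of the gradient flow, but the worst-case gain tends to zero as $d\to\infty$. For losses with six bounded derivatives, the smoothness used in [9], the strong order is $1$ exactly when $d\le10$. The weak order is $2$ in every dimension.

**(2) Dependence on the initial points and on the width:** Let $N(S,\delta)$ be the largest number of points of $S$ with mutual distances at least $\delta$, and set

$$
\Upsilon(S,\eta)=\sup_{0<\delta\le1}\ \delta^s\,\min\{N(S,\delta),\,\eta^{-1}\}^{1/2}\ \ge 1 .\tag{1.3}
$$

**Theorem 1.2** (see Theorems 3.4 and 4.2). *For $\eta\le\eta_0$ and every nonempty compact $S$ of diameter at most $1/\eta$,*

$$c\,\eta\,\Upsilon(S,\eta)\le\mathcal E(S,\eta)\le C\eta\,\Upsilon(S,\eta)\ln^4(1/\eta).$$

*The lower bound already holds for $\mathbb E\,\mathcal W_2(\Gamma_n,\Lambda_{n\eta})$ at the single time $n=\lfloor T/\eta\rfloor$, and for SGD without interaction.*

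For $M$ points in the unit cube, for instance the neurons of a shallow network, the error is at most

$$\eta\,\min\{M,\eta^{-1}\}^{(1/2-s/d)_+}$$

up to logarithms, and this is attained on grids. The theorem also determines what remains of the weak estimate of [9] for Lipschitz test functions, see Corollary 4.6.

**(3) A barrier for other limiting dynamics:** The losses in the preceding lower bounds depend on $\eta$, and only the SMF is compared with SGD. For the cube and $s<d/2$, both restrictions can be removed.

**Theorem 1.3** (see Theorem 4.3). *Let $1\le s<d/2$. There is one loss satisfying Assumption A with the following property. Let $Y$ be the flow of an SDE with drift $b^\eta$ and diffusion coefficient $\sqrt\eta\,\sigma^\eta$, where $b^\eta$ is bounded in $C^2$ and $\sigma^\eta$ in $C^1$, uniformly in $\eta$. Then, for all small $\eta$, every coupling and $n=\lfloor T/\eta\rfloor$,*

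$$\mathbb E\sup_{x\in[0,1]^d}|Z_n(x)-Y_{n\eta}(x)|\gtrsim\frac{\eta^{1/2+s/d}}{\ln(1/\eta)} .$$

**Overview of the literature.** Weak approximations of SGD were developed in [12] for single trajectories, in [9] for flows, and in [5] for Hilbert spaces. Couplings of a single SGD trajectory with a diffusion or a Gaussian process are studied in [7, 10]. The closest result for many interacting trajectories is due to Gess, Gvalani and Konarovskyi [8, Theorem 1.6]. For smooth coefficients and $\eta=1/M$, they compare two central limit theorems. This gives a Wasserstein distance $o(M^{-1/2})$ between the laws of the empirical measure of SGD and of its stochastic model, with respect to a negative Sobolev norm. Under our boundedness assumptions, Corollary 4.5 gives $M^{-\gamma}\ln^4M$ simultaneously for every neuron. We know of no earlier sharp rate for the flow.

Strong approximation with logarithmic error goes back to Komlós, Major and Tusnády [11]. The multivariate versions surveyed in [18], and the high-dimensional version in [14], have errors that grow with the dimension. The versions for empirical processes in [4, 16] use regularity in the data variable. For sums of i.i.d. vectors in the unit ball of $\mathbb R^D$, the Wasserstein distance to the Gaussian law is at most of order $\sqrt D$, up to logarithms [3, 6, 19].

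We use the coupling of Eldan, Mikulincer and Zhai [6], who embed the summands into martingales with projection-valued diffusion matrices. What we add is Lemma 2.2. It replaces their trace estimate by an estimate in each direction and in every $L_p$, so that the dimension disappears. Passing from directional bounds to maximal errors through a Hilbert space factorization is an idea from discrepancy theory, see [13]. Our lower bounds use the lattice obstruction of Zhai [19], realized here by a gradient field. A dimension-dependent obstruction for empirical processes indexed by balls was found by Beck [2].

**The paper is organized as follows:** Section 2 proves the Gaussian coupling. Section 3 applies it to (1.1) and (1.2). Section 4 contains the lower bounds and the corollaries.

## 2 Gaussian approximation without dependence on the dimension

In this section we couple a sum of independent bounded vectors with a Gaussian vector so that the error is small in every direction. All constants in this section are universal. We write $\|\cdot\|_p$ for the $L_p(\mathbb P)$-norm and use three known inequalities, valid for $p\ge2$.

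For independent centered vectors $y_j$ in a Euclidean space with $|y_j|\le b$, [15, Theorem 4.1] gives

$$\Big\|\sum_jy_j\Big\|_p\le C\sqrt p\,\Big(\sum_j\mathbb E|y_j|^2\Big)^{1/2}+Cpb .\tag{2.1}$$

For a real continuous $L_2$-bounded martingale $N$ with $N_0=0$, the Burkholder–Davis–Gundy inequality holds in the form [1]

$$\|N_\infty\|_p^2\le Cp\,\|\langle N\rangle_\infty\|_{p/2}.\tag{2.2}$$

For real martingale differences $d_j$, [17] gives

$$\Big\|\sum_jd_j\Big\|_p^2\le(p-1)\sum_j\|d_j\|_p^2 .\tag{2.3}$$

### 2.1 Martingale embedding

The following is an elementary variant of the embedding in [6].

**Lemma 2.1.** *Let $\xi$ be a centered random vector in $\mathbb R^D$ with finitely many values and $|\xi|\le1$. On some filtered probability space there are a Brownian motion $\beta$ in $\mathbb R^D$, a progressively measurable process $P_t$ of orthogonal projections, and a stopping time $\tau$ such that*

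$$\int_0^\infty P_t\,d\beta_t\overset{\rm law}=\xi,\qquad P_t=0\ \text{ for }t\ge\tau,\qquad \mathbb Ee^{\tau/2}\le2 .$$

*Proof.* The centered laws on the support of $\xi$ form a polytope. Each extreme point has an affinely independent support, since otherwise its weights could be perturbed in both directions along an affine dependence. Write the law of $\xi$ as a mixture of extreme points, and select one of them at time $0$ according to the mixture. Its support spans a simplex with $0$ in its relative interior.

Let $M_0=0$ and $dM_t=P_t\,d\beta_t$, where $P_t$ is defined in stages. At first it projects onto the direction space of the simplex. When $M$ reaches the relative boundary, replace the simplex by the smallest face containing the current point, and continue. After at most $D$ stages, $M$ reaches a vertex at a finite time $\tau$ and stays there. As $M$ is a bounded martingale, $M_\tau$ is centered, conditionally on the initial selection. By uniqueness of barycentric coordinates, it has the selected law.

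The process $|M_t|^2-\int_0^t\operatorname{rank}P_r\,dr$ is a martingale, $|M_t|\le1$, and $\operatorname{rank}P_t\ge1$ for $t<\tau$. Hence $\mathbb E(\tau-t)_+\le\mathbb P(\tau>t)$. Thus $\mathbb E\tau\le1$ and, for $j\ge1$,

$$\mathbb E\tau^{j+1}=(j+1)j\int_0^\infty t^{j-1}\,\mathbb E(\tau-t)_+\,dt\le(j+1)\,\mathbb E\tau^j .$$

So $\mathbb E\tau^j\le j!$, which gives $\mathbb Ee^{\tau/2}\le2$. ∎

### 2.2 Square roots of random matrices and the coupling

**Lemma 2.2.** *Let $P_1,\dots,P_n$ be independent random symmetric $D\times D$ matrices with $0\preceq P_j\preceq I$. Put $A=\sum_jP_j$ and $\bar A=\mathbb EA$. For every unit vector $v$ and $p\ge2$,*

$$\big\|(A^{1/2}-\bar A^{1/2})v\big\|_p\le C\sqrt{p\ln(2n)} .$$

*Proof.* The identity $\sqrt a=\frac2\pi\int_0^\infty\big(1-\frac{u^2}{a+u^2}\big)\,du$ yields $A^{1/2}-\bar A^{1/2}=\frac2\pi\int_0^\infty\Delta_u\,du$, where

$$\Delta_u=u^2(\bar A+u^2)^{-1}-u^2(A+u^2)^{-1}=u^2(A+u^2)^{-1}(A-\bar A)(\bar A+u^2)^{-1}.$$

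The first expression is a difference of two matrices between $0$ and $I$, so $|\Delta_uv|\le1$. The second shows that

$$|\Delta_uv|\le|(A-\bar A)w_u|,\qquad w_u=(\bar A+u^2)^{-1}v .$$

The vector $w_u$ is deterministic. The vectors $(P_j-\mathbb EP_j)w_u$ are therefore independent and centered. They are bounded by $|w_u|\le u^{-2}$. Since $P_j^2\preceq P_j$, their second moments add up to at most $|\bar A^{1/2}w_u|^2$. By (2.1),

$$\|\Delta_uv\|_p\le C\sqrt p\,|\bar A^{1/2}w_u|+Cp\,u^{-2}.$$

Use this bound for $u>\sqrt p$, and the bound $1$ otherwise. We obtain

$$\big\|(A^{1/2}-\bar A^{1/2})v\big\|_p\le C\sqrt p\,\Big(1+\int_1^\infty|\bar A^{1/2}w_u|\,du\Big).$$

Because $\bar A\preceq nI$, the integral over $u\ge\sqrt{2n}$ is at most $1$. For every $a\ge0$ we have $\int_0^\infty ua(a+u^2)^{-2}du\le\frac12$. The spectral theorem and the Cauchy–Schwarz inequality then give

$$\int_1^{\sqrt{2n}}|\bar A^{1/2}w_u|\,du\le\Big(\int_1^{\sqrt{2n}}\frac{du}u\Big)^{1/2}\Big(\int_0^\infty u\,|\bar A^{1/2}w_u|^2du\Big)^{1/2}\le\tfrac12\sqrt{\ln(2n)} .\qquad∎$$

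**Theorem 2.3.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\mathbb R^D$ with $|\xi_j|\le1$. Their sum $\Xi$ can be coupled with a centered Gaussian vector $\Xi'$ of the same covariance so that*

$$\|v\cdot(\Xi-\Xi')\|_p\le Cp\ln(2n)\,|v|\qquad\text{for all }v\in\mathbb R^D,\ p\ge2 .$$

*Proof.* Suppose first that the $\xi_j$ take finitely many values. Take independent embeddings $(\beta^j,P^j,\tau_j)$ from Lemma 2.1, and set

$$M_t=\sum_j\int_0^tP^j_r\,d\beta^j_r,\qquad A_t=\sum_jP^j_t,\qquad\bar A_t=\mathbb EA_t .$$

We may take $\Xi=M_\infty$. The covariation matrix of $M$ is $\int_0^tA_r\,dr$. Hence, on an extension of the probability space, $dM_t=A_t^{1/2}d\beta_t$ for a Brownian motion $\beta$. Define

$$\Xi'=\int_0^\infty\bar A_t^{1/2}\,d\beta_t .$$

This vector is Gaussian with covariance $\int_0^\infty\bar A_t\,dt=\operatorname{Cov}\Xi$. For $|v|=1$, inequality (2.2) gives

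$$\|v\cdot(\Xi-\Xi')\|_p^2\le Cp\,\Big\|\int_0^\infty|(A_t^{1/2}-\bar A_t^{1/2})v|^2\,dt\Big\|_{p/2}.$$

Put $t_0=2\ln(2n)$. For each $t$ the matrices $P_t^j$ are independent. By Minkowski's inequality and Lemma 2.2, the integral over $[0,t_0]$ has $L_{p/2}$-norm at most $Cp\ln^2(2n)$.

Since $A_t\preceq\#\{j:\tau_j>t\}\,I$, the remaining integral is at most $2Q+2\mathbb EQ$, where $Q=\sum_j(\tau_j-t_0)_+$. We have

$$\mathbb Ee^{Q/2}\le(1+2e^{-t_0/2})^n\le e,$$

so $\|Q\|_{p/2}\le Cp$. This proves the claim in the finitely valued case.

In general, approximate each $\xi_j$ almost surely by its conditional expectations with respect to finite sub-$\sigma$-algebras of $\sigma(\xi_j)$. These are independent, centered and bounded by $1$. The resulting joint laws are tight, and every limit point has the required marginals. The moment bounds pass to the limit by lower semicontinuity. ∎

## 3 Strong approximation via stochastic modified flows

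This section proves the upper bound. We freeze the noise along the deterministic flow, encode its values at all times and positions in one random vector, and apply Theorem 2.3 to that vector.

Assumption A is in force. From now on $\eta\le\eta_0\le\min\{T,e^{-2}\}$, and

$$t_j=j\eta,\qquad n_*=\lfloor T/\eta\rfloor,\qquad\lambda=\ln(1/\eta),\qquad\Upsilon=\Upsilon(S,\eta).$$

Let $\phi$ solve $\partial_t\phi_t(x)=V(\mu_t,\phi_t(x))$, with $\phi_0=\mathrm{id}$ and $\mu_t=\mu\circ\phi_t^{-1}$. Define

$$g_j(x,\theta)=G(\mu_{t_j},\phi_{t_j}(x),\theta).$$

The vector fields $V(\mu_t,\cdot)$ are bounded in $C^s$ and $s\ge1$. By the regularity of ODE flows, $\phi_t-\mathrm{id}$ is bounded in $C^s$ for $t\le T$. Consequently

$$\|g_j(\cdot,\theta)\|_{C^s}\le C,\qquad j\le n_*,\ \theta\in\Theta .\tag{3.1}$$

For square integrable $h$ on $\Theta$, let $W_j(h)=\eta^{-1/2}\int_{t_j}^{t_{j+1}}\!\int_\Theta h(\theta)\,W(d\theta,dt)$. The frozen noises are

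$$M_n(x)=\eta\sum_{j<n}g_j(x,\theta_j),\qquad M'_n(x)=\eta\sum_{j<n}W_j(g_j(x,\cdot)).$$

**Lemma 3.1.** *For $x\in\mathbb R^d$ and $n\le n_*$,*

$$
\begin{aligned}
Z_n(x)&=x+\eta\sum_{j<n}V(\Gamma_j,Z_j(x))+M_n(x)+E_n(x),\\
X_{t_n}(x)&=x+\eta\sum_{j<n}V(\Lambda_{t_j},X_{t_j}(x))+M'_n(x)+E'_n(x),
\end{aligned}
$$

*where $\|E_n(x)\|_p+\|E_n'(x)\|_p\le Cp\eta$ for all $p\ge2$.*

*Proof.* Each process is treated in its own filtration, so the coupling is irrelevant here. For random maps $U,U'$, Minkowski's inequality gives

$$\|\mathcal W_2(\mu\circ U^{-1},\mu\circ U'^{-1})\|_p\le\sup_x\|U(x)-U'(x)\|_p .\tag{3.2}$$

By (2.2) and (2.3), the accumulated noise terms in (1.1) and (1.2) have $L_p$-norm at most $C\sqrt{p\eta}$ up to time $T$. The path $t\mapsto(\mu_t,\phi_t(x))$ is Lipschitz, so replacing its drift integral by a Riemann sum costs $C\eta$. Gronwall's lemma and (3.2) yield

$$\sup_x\|Z_n(x)-\phi_{t_n}(x)\|_p+\sup_x\|X_t(x)-\phi_t(x)\|_p\le C\sqrt{p\eta}\tag{3.3}$$

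for $n\le n_*$ and $t\le T$. Now

$$E_n(x)=\eta\sum_{j<n}\big[G(\Gamma_j,Z_j(x),\theta_j)-g_j(x,\theta_j)\big]$$

is a sum of at most $T/\eta$ martingale differences. By (3.2) and (3.3), each has $L_p$-norm at most $C\eta\sqrt{p\eta}$. Thus (2.3) gives $\|E_n(x)\|_p\le Cp\eta$. Similarly,

$$
\begin{aligned}
E_n'(x)={}&\sum_{j<n}\int_{t_j}^{t_{j+1}}\big[(V+\eta B)(\Lambda_t,X_t(x))-V(\Lambda_{t_j},X_{t_j}(x))\big]\,dt\\
&+\sqrt\eta\sum_{j<n}\int_{t_j}^{t_{j+1}}\!\!\int_\Theta\big[G(\Lambda_t,X_t(x),\theta)-g_j(x,\theta)\big]\,W(d\theta,dt).
\end{aligned}
$$

For $t\in[t_j,t_{j+1}]$ we have $\sup_x\|X_t(x)-X_{t_j}(x)\|_p\le C\sqrt p\,\eta$. So the first sum has $L_p$-norm at most $C\sqrt p\,\eta$. The second has $L_p$-norm at most $Cp\eta$ by (2.2), (3.2) and (3.3). ∎

The next lemma represents point evaluations on $S$ as inner products, up to a small remainder.

**Lemma 3.2.** *There are a linear map $J$ from the real functions in $C^s$ to a Euclidean space, and vectors $v_x$, $x\in S$, such that*

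$$|Jg|\le C\sqrt\lambda\,\|g\|_{C^s},\qquad|v_x|\le C\sqrt\lambda\,\Upsilon,\qquad|g(x)-v_x\cdot Jg|\le C\sqrt\eta\,\Upsilon\,\|g\|_{C^s}.$$

*Each coordinate of $Jg$ is a finite linear combination of point values of derivatives of $g$ of order at most $k$.*

*Proof.* Let $N_\ell=N(S,2^{-\ell})$. If $N_0>1/\eta$, then $\sqrt\eta\,\Upsilon\ge1$ and $J=0$, $v_x=0$ will do. Otherwise, let $\ell_*\ge0$ be the largest integer with $N_{\ell_*}\le1/\eta$ and $2^{-\ell_*}\ge\eta$. Then $\ell_*+1\le C\lambda$, and

$$2^{-\ell s}N_\ell^{1/2}\le\Upsilon\quad(\ell\le\ell_*),\qquad2^{-(\ell_*+1)s}\le\sqrt\eta\,\Upsilon .\tag{3.4}$$

The last inequality follows from (1.3) if $N_{\ell_*+1}>1/\eta$, and from $2^{-\ell_*-1}<\eta$ otherwise.

Choose $2^{-\ell}$-separated sets $S_\ell\subset S$ of cardinality $N_\ell$. Every point of $S$ lies within $2^{-\ell}$ of $S_\ell$. For $\ell\ge1$, assign to each $z\in S_\ell$ a parent $z'\in S_{\ell-1}$ with $|z-z'|\le2^{1-\ell}$. Let $\pi_zg$ be the Taylor polynomial of degree $k$ at $z$. Put $q_{0,z}=\pi_zg$, and $q_{\ell,z}=\pi_zg-\pi_{z'}g$ for $\ell\ge1$. Taylor's theorem gives

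$$|\partial^\alpha q_{\ell,z}(z)|\le C2^{-\ell(s-|\alpha|)}\|g\|_{C^s},\qquad|\alpha|\le k .$$

Define

$$(Jg)_{\ell,z,\alpha}=N_\ell^{-1/2}\,2^{\ell(s-|\alpha|)}\,\partial^\alpha q_{\ell,z}(z),\qquad\ell\le\ell_*,\ z\in S_\ell,\ |\alpha|\le k .$$

Each level contributes at most $C\|g\|_{C^s}^2$ to $|Jg|^2$, which proves the first bound.

For $x\in S$, choose $z_{\ell_*}\in S_{\ell_*}$ within $2^{-\ell_*}$ of $x$, and let $z_\ell\in S_\ell$ be its ancestors. Then $|x-z_\ell|\le2^{1-\ell}$. Set

$$(v_x)_{\ell,z,\alpha}=\mathbf 1_{\{z=z_\ell\}}\,N_\ell^{1/2}\,2^{-\ell(s-|\alpha|)}\,\frac{(x-z)^\alpha}{\alpha!}.$$

This vector has at most $C\lambda$ nonzero entries, each bounded by $C\Upsilon$ because of (3.4). Finally,

$$v_x\cdot Jg=\sum_{\ell\le\ell_*}q_{\ell,z_\ell}(x)=(\pi_{z_{\ell_*}}g)(x).$$

This differs from $g(x)$ by at most $C2^{-\ell_*s}\|g\|_{C^s}$, and (3.4) gives the third bound. ∎

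**Proposition 3.3.** *There is a coupling such that, for all $x\in S$, $n\le n_*$ and $p\ge2$,*

$$\|M_n(x)-M_n'(x)\|_p\le Cp\,\eta\,\Upsilon\lambda^3 .$$

*Proof.* Let $\mathcal I$ be the family of integer intervals $[a2^b,(a+1)2^b)$, $a,b\in\mathbb N_0$, that are contained in $[0,n_*)$. Each $j$ belongs to at most $C\lambda$ of them. Each $[0,n)$ with $n\le n_*$ is the disjoint union of a subfamily $\mathcal I_n$ with at most $C\lambda$ members. Writing $g_j^i$ for the components of $g_j$, define

$$F_j(\theta)=\big(\mathbf 1_{\{j\in I\}}\,Jg^i_j(\cdot,\theta)\big)_{I\in\mathcal I,\ 1\le i\le d},\qquad j<n_* .$$

By (3.1) and Lemma 3.2, $|F_j|\le C\lambda$. Also $\mathbb E_\vartheta F_j=0$, since derivatives of order at most $k$ commute with $\mathbb E_\vartheta$. Put

$$\Xi=\sum_{j<n_*}F_j(\theta_j),\qquad\Xi'=\sum_{j<n_*}W_j(F_j).$$

Then $\Xi'$ is centered Gaussian with the covariance of $\Xi$. Theorem 2.3, after rescaling, provides a joint law of $(\Xi,\Xi')$ with

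$$\|v\cdot(\Xi-\Xi')\|_p\le Cp\lambda^2|v|\qquad\text{for all }v\text{ and }p\ge2.\tag{3.5}$$

Extend it to a coupling by sampling $(\theta_j)$ conditionally on $\Xi$, and $W$ conditionally on $\Xi'$. The conditional laws exist because $\Theta$ is standard Borel and $W$ is determined by countably many real Brownian motions.

Fix $x$, $n$ and $i$. Let $v$ have the block $v_x$ at the positions $(I,i)$ with $I\in\mathcal I_n$, and zero blocks elsewhere. Then $|v|\le C\lambda\Upsilon$ and

$$v\cdot F_j(\theta)=\mathbf 1_{\{j<n\}}\big(g_j^i(x,\theta)-r_j(\theta)\big),$$

where $r_j$ is centered and $|r_j|\le C\sqrt\eta\,\Upsilon$. Hence the $i$-th component of $\eta^{-1}(M_n(x)-M_n'(x))$ equals

$$v\cdot(\Xi-\Xi')+\sum_{j<n}r_j(\theta_j)-\sum_{j<n}W_j(r_j).$$

By (3.5), the first term has $L_p$-norm at most $Cp\lambda^3\Upsilon$. By (2.2) and (2.3), each of the two sums has $L_p$-norm at most $C\sqrt{pn\eta}\,\Upsilon\le C\sqrt p\,\Upsilon$. ∎

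**Theorem 3.4.** *Let Assumption A hold and let $\eta\le\eta_0$. Let $S$ be a compact set of diameter at most $1/\eta$, and let $\mu(S)=1$. There is a coupling such that*

$$\Big\|\max_{n\le n_*}\sup_{x\in S}|Z_n(x)-X_{t_n}(x)|\Big\|_2\le C\eta\,\Upsilon(S,\eta)\ln^4(1/\eta).$$

*The same bound holds for $\max_{n\le n_*}\mathcal W_2(\Gamma_n,\Lambda_{t_n})$.*

*Proof.* Take the coupling of Proposition 3.3 and put $D_n=\sup_S|Z_n-X_{t_n}|$. Since $\mu(S)=1$, we have $\mathcal W_2(\Gamma_n,\Lambda_{t_n})\le D_n$.

We first pass to a finite subset of $S$. The maps $Z_n$, $n\le n_*$, are Lipschitz with a deterministic constant $C$. For the SMF, the Burkholder–Davis–Gundy inequality and Gronwall's lemma give

$$\mathbb E\sup_{t\le T}|X_t(x)-X_t(y)|^{4d}\le C|x-y|^{4d}.$$

By Kolmogorov's continuity theorem, the $\frac12$-Hölder constant of $x\mapsto X_\cdot(x)\in C([0,T];\mathbb R^d)$ on any unit cube has $L_2$-norm at most $C$. The set $S$ is covered by $C\eta^{-d}$ unit cubes, so the largest of the corresponding constants has $L_2$-norm at most $C\eta^{-d/2}$.

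Divide these cubes into cubes of side $1/\lceil\eta^{-d-2}\rceil$, and pick one point of $S$ in each small cube that meets $S$. This gives a set $S'\subset S$ with $|S'|\le C\eta^{-d(d+3)}$, and a random variable $\omega$ with $\|\omega\|_2\le C\eta$, such that

$$D_n\le\omega+\max_{x\in S'}|Z_n(x)-X_{t_n}(x)|\qquad\text{for all }n\le n_* .$$

Subtract the two identities of Lemma 3.1 and use the Lipschitz continuity of $V$. We get

$$D_n\le\omega+\rho+C\eta\sum_{j<n}D_j,\qquad\rho=\max_{n\le n_*,\,x\in S'}\big|(M_n-M_n'+E_n-E_n')(x)\big| .$$

With $p=\lambda$, Lemma 3.1 and Proposition 3.3 give

$$\|\rho\|_2\le\|\rho\|_p\le\big((n_*+1)|S'|\big)^{1/p}\,Cp\,\eta\Upsilon\lambda^3\le C\eta\Upsilon\lambda^4 .$$

The discrete Gronwall lemma, applied pathwise, yields $\max_nD_n\le C(\omega+\rho)$. ∎

## 4 Lower bounds

We now show that the factor $\Upsilon$ cannot be avoided. In our examples, each of $K$ trajectories performs a simple random walk. Their signs are tied together by a Hadamard matrix. The walks are then uncorrelated, but jointly they are confined to a lattice that is $\sqrt K$ times coarser than the lattice of a single walk.

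Fix a smooth function $\psi$, supported in the open ball of radius $1/2$ around $0$, with $\psi(y)=y_1$ for $|y|\le1/5$. Let $\delta\in(0,1]$, let $K$ be a power of two, and let $x_1,\dots,x_K$ be $\delta$-separated. Let $H$ be a $K\times K$ matrix with entries $\pm1$ and $H^\top H=KI$. For $\theta=(\varepsilon,u)$ uniformly distributed on $\{\pm1\}\times\{1,\dots,K\}$ and $a>0$, define

$$\tilde R(x,\theta)=-\varepsilon\,a\,\delta\sum_{i=1}^KH_{iu}\,\psi\Big(\frac{x-x_i}\delta\Big).\tag{4.1}$$

Then $R=0$, so $V=B=0$ and $G=-\nabla\tilde R$.

The Hölder norm of a finite sum of functions with disjoint supports is at most twice the largest norm of a summand. Therefore

$$\|\tilde R(\cdot,\theta)\|_{C^{s+1}}\le C_\psi\,a\,\delta^{-s},$$

with $C_\psi$ depending only on $\psi,d,s$. We fix $\kappa=\min\{L/(2C_\psi),1/(8T)\}$ and always take $a\le\kappa\delta^s$. Assumption A then holds, and $Ta\le\delta/8$.

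**Lemma 4.1.** *Let $K\le n_*$, and let $Z$ be SGD for the loss (4.1). Then $|Z_n(x_i)-x_i|\le\delta/8$ for $n\le n_*$. Let $y_1,\dots,y_K$ be jointly Gaussian vectors in $\mathbb R^d$, with arbitrary means and covariances, defined on the same probability space as $Z$. Then*

$$\mathbb E\Big(\frac1K\sum_{i=1}^K|Z_{n_*}(x_i)-y_i|^2\Big)^{1/2}\ge\frac{\eta a\sqrt K}{24}.$$

*Proof.* Within distance $\delta/5$ of $x_i$ we have $G(x,\theta)=\varepsilon aH_{iu}e_1$. Since $n_*\eta a\le\delta/8$, the trajectory of $x_i$ stays within $\delta/8$ of $x_i$, and

$$Z_{n_*}(x_i)=x_i+\eta a\,(H\zeta)_i\,e_1,\qquad\zeta_u=\sum_{j<n_*}\varepsilon_j\mathbf 1_{\{u_j=u\}}\in\mathbb Z .$$

Define the Gaussian vector $\zeta'\in\mathbb R^K$ by $\eta a(H\zeta')_i=(y_i-x_i)\cdot e_1$. As $K^{-1/2}H$ is orthogonal,

$$\Big(\frac1K\sum_i|Z_{n_*}(x_i)-y_i|^2\Big)^{1/2}\ge\eta a\,|\zeta-\zeta'|\ge\frac{\eta a}{\sqrt K}\sum_u|\zeta_u-\zeta_u'| .$$

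It remains to show that $\mathbb E|\zeta_u-\zeta_u'|\ge1/24$ for each $u$.

Put $w=n_*/K\ge1$. Then $\mathbb E\zeta_u^2=w$ and $\mathbb E\zeta_u^4\le w+3w^2\le4w^2$. Hölder's inequality gives $\mathbb E|\zeta_u|\ge\sqrt w/2\ge1/2$. Since $\zeta_u$ is symmetric, $\mathbb E|\zeta_u-m|\ge1/2$ for every $m\in\mathbb R$. If the standard deviation of $\zeta_u'$ is at most $1/4$, it follows that $\mathbb E|\zeta_u-\zeta_u'|\ge1/4$.

Otherwise $\zeta_u'$ has a unimodal density bounded by $4/\sqrt{2\pi}$. Its density modulo $1$ is then at most $1+4/\sqrt{2\pi}\le3$. So $\operatorname{dist}(\zeta_u',\mathbb Z)\ge1/12$ with probability at least $1/2$, and the claim follows because $\zeta_u\in\mathbb Z$. ∎

**Theorem 4.2.** *Let $\eta\le\eta_0$ and let $S$ be a nonempty compact set. There are a smooth loss on a finite data set, satisfying Assumption A, and a uniform measure $\mu$ on a finite subset of $S$, such that for every coupling*

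$$\mathbb E\sup_{x\in S}|Z_{n_*}(x)-X_{n_*\eta}(x)|\ \ge\ \mathbb E\,\mathcal W_2(\Gamma_{n_*},\Lambda_{n_*\eta})\ \ge\ c\,\eta\,\Upsilon(S,\eta).$$

*Proof.* The first inequality holds because $\mu(S)=1$. Choose $\delta$ for which the expression in (1.3) is at least $\Upsilon/2$. Let $K$ be the largest power of two not exceeding $\min\{N(S,\delta),n_*\}$, and put $a=\kappa\delta^s$. Then $a\sqrt K\ge c\Upsilon$. Take $\delta$-separated points $x_1,\dots,x_K\in S$, the uniform measure $\mu$ on them, and the loss (4.1).

The processes

$$y_i(t)=x_i+\sqrt\eta\int_0^t\!\!\int_\Theta G(x_i,\theta)\,W(d\theta,dr)$$

are jointly Gaussian. Each is a Brownian motion in the direction $e_1$ with variance $\eta a^2t$. Let $\Omega_0$ be the event that $|y_i(t)-x_i|\le\delta/8$ for all $i$ and all $t\le T$. Since $Ta\le\delta/8$,

$$\mathbb P(\Omega_0^c)\le2Ke^{-T/(2\eta)}.$$

The process $X_t(x_i)$ agrees with $y_i(t)$ until it leaves the ball of radius $\delta/5$ around $x_i$. On $\Omega_0$, the two therefore agree up to time $T$. On this event, the distance from $Z_{n_*}(x_i)$ to $X_{n_*\eta}(x_j)$ is at most $\delta/4$ for $j=i$, and at least $3\delta/4$ for $j\ne i$. Matching equal indices is thus optimal, and on $\Omega_0$

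$$\mathcal W_2(\Gamma_{n_*},\Lambda_{n_*\eta})=\Delta:=\Big(\frac1K\sum_i|Z_{n_*}(x_i)-y_i(n_*\eta)|^2\Big)^{1/2}.$$

We have $\|\Delta\|_2\le2a\sqrt{\eta T}$. Lemma 4.1 and the Cauchy–Schwarz inequality give

$$\mathbb E\,\mathcal W_2(\Gamma_{n_*},\Lambda_{n_*\eta})\ge\mathbb E\Delta-\|\Delta\|_2\,\mathbb P(\Omega_0^c)^{1/2}\ge a\sqrt K\Big(\frac\eta{24}-2\sqrt{2\eta T}\,e^{-T/(4\eta)}\Big).$$

For small $\eta_0$, the right-hand side is at least $\eta a\sqrt K/48\ge c\eta\Upsilon$. ∎

Lemma 4.1 applies to every Gaussian law. This allows us to replace the SMF by other models.

**Theorem 4.3.** *Let $1\le s<d/2$. There is a loss, independent of $\eta$ and satisfying Assumption A, with the following property. For every $L'>0$ there are $c',\eta_1>0$ such that, for $\eta\le\eta_1$,*

$$\mathbb E\sup_{x\in[0,1]^d}|Z_{n_*}(x)-Y_{n_*\eta}(x)|\ge c'\,\frac{\eta^{1/2+s/d}}{\ln(1/\eta)}$$

*for every coupling of SGD with any flow of the form*

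$$dY_t(x)=b(t,Y_t(x))\,dt+\sqrt\eta\,\sigma(t,Y_t(x))\,dW'_t,\qquad Y_0(x)=x .$$

*Here $W'$ is a cylindrical Wiener process on any separable Hilbert space. The coefficients are deterministic and measurable, may depend on $\eta$, and satisfy $\|b(t,\cdot)\|_{C^2}\le L'$ and $\|\sigma(t,\cdot)\|_{C^1}\le L'$, with the Hilbert–Schmidt norm for $\sigma$.*

*Proof.* For all $\ell\ge\ell_0$, with $\ell_0\ge3$ large enough, the slab $(\frac1{\ell+1},\frac1\ell)\times(0,1)^{d-1}$ contains $K_\ell$ disjoint open balls of radius $2^{-\ell-1}$. Here $K_\ell$ is a power of two comparable to $2^{\ell d}\ell^{-2}$. Let $\tilde R_\ell$ be the loss (4.1) for the centers of these balls, with

$$\delta=2^{-\ell},\qquad a=a_\ell=\kappa\,2^{-\ell s}/\ln\ell .$$

Let $\theta=(\theta^{(\ell)})_{\ell\ge\ell_0}$ consist of independent data for these losses, and set

$$\tilde R(x,\theta)=\sum_{\ell\ge\ell_0}\tilde R_\ell(x,\theta^{(\ell)}).$$

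The summands have disjoint supports. Their $C^{s+1}$-norms are at most $L/2$ and tend to zero. So the series converges in $C^{s+1}$, uniformly in $\theta$, and Assumption A holds with $V=B=0$.

For small $\eta$, let $\ell$ be the largest index with $K_\ell\le n_*$. Then

$$K_\ell\asymp\eta^{-1},\qquad\ell\asymp\lambda,\qquad2^{-\ell}\asymp(\eta/\lambda^2)^{1/d}.$$

Let $x_i$, $i\le K_\ell$, be the centers at level $\ell$. By Lemma 4.1, their SGD trajectories for $\tilde R_\ell$ stay inside their balls. They are therefore also the trajectories for $\tilde R$.

We next linearize $Y$. Let $\dot\chi_t=b(t,\chi_t)$ with $\chi_0(x)=x$, and let

$$dU_t(x)=\nabla b(t,\chi_t(x))\,U_t(x)\,dt+\sigma(t,\chi_t(x))\,dW'_t,\qquad U_0(x)=0 .$$

The field $U$ is Gaussian. Gronwall's lemma gives $\|Y_t(x)-\chi_t(x)\|_4\le C'\sqrt\eta$, where $C'$ may also depend on $L'$. For $h_t=Y_t-\chi_t-\sqrt\eta\,U_t$, Taylor's theorem and Itô's isometry yield

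$$
\begin{aligned}
\|h_t(x)\|_2\le{}&C'\int_0^t\big(\|h_r(x)\|_2+\|Y_r(x)-\chi_r(x)\|_4^2\big)\,dr\\
&+C'\sqrt\eta\,\sup_{r\le T}\|Y_r(x)-\chi_r(x)\|_2 .
\end{aligned}
$$

Hence $\|h_t(x)\|_2\le C'\eta$, uniformly in $x$ and $t\le T$.

Bound the supremum over the cube from below by the root mean square over the points $x_i$. Apply Lemma 4.1 with $y_i=\chi_{n_*\eta}(x_i)+\sqrt\eta\,U_{n_*\eta}(x_i)$. We obtain

$$\mathbb E\sup_{x\in[0,1]^d}|Z_{n_*}(x)-Y_{n_*\eta}(x)|\ge\frac{\eta a_\ell\sqrt{K_\ell}}{24}-C'\eta\ge\frac{c\,\eta^{1/2+s/d}}{\lambda^{2s/d}\ln\lambda}-C'\eta .$$

Since $2s/d<1$, this proves the claim for small $\eta$. ∎

Theorems 3.4 and 4.2 together prove Theorem 1.2. The next corollary contains Theorem 1.1.

**Corollary 4.4.** *Let $S\subset[0,1]^d$ be nonempty and compact, with $M\le\infty$ points, and put $m=\min\{M,\eta^{-1}\}$. For $\eta\le\eta_0$,*

$$\mathcal E(S,\eta)\le C\eta\,m^{(1/2-s/d)_+}\ln^4(1/\eta).$$

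*If $S$ is the whole cube or a grid $\{1/q,2/q,\dots,1\}^d$, then also $\mathcal E(S,\eta)\ge c\,\eta\,m^{(1/2-s/d)_+}$.*

*Proof.* We have $N(S,\delta)\le\min\{C\delta^{-d},M\}$. Therefore

$$\Upsilon\le C\sup_{0<\delta\le1}\delta^s\min\{\delta^{-d/2},m^{1/2}\}\le Cm^{(1/2-s/d)_+}.$$

For the cube and the grids, $N(S,m^{-1/d})\ge cm$. So $\Upsilon\ge\max\{1,c\,m^{1/2-s/d}\}$. Now apply Theorem 1.2. ∎

We turn to the overparameterized model of [9]. It consists of a network $\frac1M\sum_i\Psi(z^i,\theta)$ trained on scalar labels $f(\theta)$ with the square loss. In the mean-field scaling, its neurons follow (1.1) with $\mu=\frac1M\sum_i\delta_{z^i}$ and

$$V(\nu,x)+G(\nu,x,\theta)=\Big(f(\theta)-\int\Psi(y,\theta)\,\nu(dy)\Big)\nabla\Psi(x,\theta).$$

**Corollary 4.5.** *Let $|f(\theta)|$ and $\|\Psi(\cdot,\theta)\|_{C^{s+1}}$ be bounded uniformly in $\theta$, and let $B$ be bounded and Lipschitz. For all $M$, all initial weights $z^1,\dots,z^M\in[0,1]^d$ and all $\eta\le\eta_0$, there is a coupling with*

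$$\mathbb E\max_{n\le n_*}\max_{i\le M}|Z_n(z^i)-X_{n\eta}(z^i)|\le C\eta\,\min\{M,\eta^{-1}\}^{(1/2-s/d)_+}\ln^4(1/\eta).$$

*The constants depend only on $d,s,T$ and the assumed bounds. For $\eta=1/M$, the right-hand side is $CM^{-\gamma}\ln^4M$.*

*Proof.* The map $\nu\mapsto\int\Psi(y,\theta)\,\nu(dy)$ is bounded and Lipschitz, uniformly in $\theta$. So Assumption A holds for some $L$. Apply Theorem 3.4 to $S=\{z^1,\dots,z^M\}$, and bound $\Upsilon$ as in Corollary 4.4. ∎

The weak estimate of order $\eta^2$ in [9, Theorem 1.2] holds for $C^4_b$ test functions, uniformly over $\mu\in\mathcal P_2(\mathbb R^d)$. For Lipschitz test functions, the order depends on how far $\mu$ is allowed to spread.

**Corollary 4.6.** *For $\eta\le\eta_0$, consider the supremum of $|\mathbb E\Phi(\Gamma_n)-\mathbb E\Phi(\Lambda_{n\eta})|$ over $n\le n_*$, over coefficients satisfying Assumption A, and over $1$-Lipschitz functions $\Phi$ on $(\mathcal P_2(\mathbb R^d),\mathcal W_2)$.*

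*(i) Its supremum over all $\mu$ supported in $[0,1]^d$ lies between $c\eta^\gamma$ and $C\eta^\gamma\ln^4(1/\eta)$.*

*(ii) Its supremum over all $\mu\in\mathcal P_2(\mathbb R^d)$ lies between $c\sqrt\eta$ and $C\sqrt\eta$, for every $s\ge1$ and $d\ge1$.*

*Proof.* By Kantorovich–Rubinstein duality, the supremum over $\Phi$ equals the infimum of $\mathbb E\,\mathcal W_2(\Gamma_n,\Lambda_{n\eta})$ over joint laws of these two random measures. Each such law extends to a coupling by conditional sampling. Thus (i) follows from Theorems 3.4 and 4.2 and the computation of $\Upsilon$ in Corollary 4.4.

The upper bound in (ii) follows from (3.2) and (3.3), which need no condition on the support of $\mu$. For the lower bound, apply Theorem 4.2 to $S=\{je_1:0\le j\le\lfloor1/\eta\rfloor\}$, for which $\Upsilon=\eta^{-1/2}$. ∎

**Remark 4.7.** The results determine the powers of $\eta$ and $M$, but not the power of the logarithm. For one-dimensional additive noise, [11] needs only one logarithm in place of four. We also make no claim about unbounded gradient noise, or about whether the upper bound can be attained by couplings adapted to a common filtration.
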